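\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\supp}{supp}

\title{Asymptotic majorization without large deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P$ and $Q$ be finitely supported probability distributions, with $Q$ not a point mass. Jensen proved that the optimal rate at which copies of $P$ can be converted into copies of $Q$ under exact majorization is the smallest ratio of their R\'enyi entropies of orders $\alpha\in[0,\infty]$, as conjectured by Fritz. We give a short proof of this result, Theorem~\ref{thm:main}, by one-variable calculus. It rests on an inequality for a single copy of $P$ and $Q$, which passes to all tensor powers by induction.
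\end{abstract}

\section{Introduction}

For finitely supported probability distributions $P$ and $Q$, let $R(P,Q)$ be the supremum of the $r\ge0$ such that $Q^{\otimes\lfloor nr\rfloor}$ majorizes $P^{\otimes n}$ for all large $n$. By Nielsen's theorem \cite{Nielsen}, this is the rate of exact LOCC conversion between bipartite pure states with squared Schmidt coefficients $P$ and $Q$. Jensen \cite{Jensen} showed that, if $Q$ is not a point mass,
\begin{equation}\label{eq:rate}
R(P,Q)=\min_{\alpha\in[0,\infty]}\frac{H_\alpha(P)}{H_\alpha(Q)},
\end{equation}
settling a conjecture of Fritz \cite[Example 8.26]{Fritz}. The upper bound is easy and appears in \cite{DFJY}. We give a new proof of the lower bound.

Our main tool is Proposition~\ref{prop:key}. Majorization can be tested with the dilates of the function $\min(s,1)$. We replace this function by a truncated exponential series in $\log s$. If all the entropies of $P$ exceed those of $Q$, the modified test is passed already by one copy, because a certain derivative changes sign only once. It is then passed by any number $n$ of copies, and $O(\log n)$ extra copies of $P$ pay for the modification. The tensor powers enter only through this induction and through their extreme entries. We need no type classes, law of large numbers or Legendre transforms, and one test function covers the orders on both sides of $\alpha=1$. The only result quoted in the proof is the Hardy--Littlewood--P\'olya inequality, which is used for the easy direction.

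\medskip
The proof in \cite{Jensen} computes four large deviation exponents and compares them over six ranges. Large deviations also underlie the related results of Kuperberg \cite{Kuperberg} and Aubrun and Nechita \cite{AN} on orders $\alpha\ge1$, and those of Mu, Pomatto, Strack and Tamuz \cite{MPST21} on binary experiments. Farooq, Fritz, Haapasalo and Tomamichel \cite{FFHT} rederive Jensen's criterion for large powers from a separation theorem for preordered semirings. One can also obtain \eqref{eq:rate} from the characterization of catalytic majorization by Klimesh \cite{Klimesh} and Turgut \cite{Turgut}, by preparing a catalyst from spare copies and reusing it as in \cite{DFY}. The work then lies in the construction of a finite catalyst.

Our argument is closest to this last route, and to the theorem of Mu, Pomatto, Strack and Tamuz \cite{MPST24} that adding truncated Gaussian noise turns strict inequalities between cumulant generating functions into stochastic dominance. The idea of smoothing a single copy comes from these works; see \cite{KL} for recent quantitative constructions. Our kernel is that of the Post--Widder inversion formula \cite[Ch.~VII]{Widder}, and comparison by counting sign changes is classical \cite{KN}. What is new, to our knowledge, is the observation that this kernel reduces the problem to one sign change of an explicit finite sum, and that it need not be truncated or turned into a finite catalyst.

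\section{Truncated exponentials}

All probability distributions have finite support, sums over the arguments of a distribution run over its support, and logarithms are natural. We write $z_+=\max(z,0)$. A point mass is called \emph{trivial}, and $P^{\otimes0}$ is trivial by convention.

\begin{definition}
Let $P^\downarrow(1)\ge P^\downarrow(2)\ge\cdots$ be the values of $P$ in order, padded with zeros. We write $P\preceq Q$, and say that $Q$ majorizes $P$, if
\begin{equation}
\sum_{i\le k}P^\downarrow(i)\le\sum_{i\le k}Q^\downarrow(i)\qquad\text{for every }k\ge1.
\end{equation}
\end{definition}

\begin{definition}
The R\'enyi entropies of $P$ are
\begin{equation}
H_\alpha(P)=\frac1{1-\alpha}\log\sum_iP(i)^\alpha,\qquad \alpha\in[0,\infty)\setminus\{1\},
\end{equation}
together with the limits $H_1(P)=-\sum_iP(i)\log P(i)$ and $H_\infty(P)=-\log\max_iP(i)$.
\end{definition}

Thus $H_\alpha(P)$ is continuous in $\alpha\in[0,\infty]$ and additive under tensor products. It is zero for trivial $P$ and positive otherwise. Most of our statements assume that
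\begin{equation}\label{eq:hyp}
H_\alpha(P)>H_\alpha(Q)\qquad\text{for all }\alpha\in[0,\infty].
\end{equation}

\begin{definition}
For an integer $N\ge1$, let
\begin{equation}
\varphi_N(s)=
\begin{cases}
s&\text{if }0\le s\le1,\\[2pt]
\displaystyle\sum_{k=0}^N\frac{(\log s)^k}{k!}&\text{if }s>1.
\end{cases}
\end{equation}
\end{definition}

The sum is an initial part of the series for $s=e^{\log s}$. Hence $\varphi_N$ is increasing and
\begin{equation}\label{eq:sandwich}
\min(s,1)\le\varphi_N(s)\le s.
\end{equation}
Moreover, the product rule gives a telescoping sum, so that for all real $u$ and $x$
\begin{equation}\label{eq:derivative}
\frac{d}{du}\Big[e^{-u}\varphi_N(e^{u-x})\Big]=-\frac{e^{-u}}{N!}\,(u-x)_+^N.
\end{equation}
The following lemma controls the sign of a combination of such derivatives.

\begin{lemma}\label{lem:crossing}
Assume \eqref{eq:hyp}. Put $q=\max_jQ(j)$, $x_i=\log(q/P(i))$, $y_j=\log(q/Q(j))$, and
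\begin{equation}
G_N(\alpha)=\sum_j\Big(1-\frac{\alpha y_j}N\Big)_+^N-\sum_i\Big(1-\frac{\alpha x_i}N\Big)_+^N.
\end{equation}
For every sufficiently large $N$ there is an $\alpha_N>0$ such that $G_N$ is negative on $[0,\alpha_N)$ and positive on $(\alpha_N,\infty)$.
\end{lemma}

\begin{proof}
By \eqref{eq:hyp} at $\alpha=\infty$, every $x_i$ is positive. Choose $A\ge2$ with $\sum_ie^{-Ax_i}<1$. Since some $y_j$ is zero and $(1-z/N)_+^N\le e^{-z}$, we have $G_N(\alpha)\ge1-\sum_ie^{-\alpha x_i}>0$ for all $\alpha\ge A$ and all $N$.

On $[0,A]$ the positive parts can be dropped once $N$ is large. Both $(1-z/N)^N$ and $(1-z/N)^{N-1}$ tend to $e^{-z}$ uniformly on bounded intervals. So $G_N\to G$ and $G_N'\to G'$ uniformly on $[0,A]$, where
\begin{equation}
G(\alpha)=\sum_je^{-\alpha y_j}-\sum_ie^{-\alpha x_i}
=q^{-\alpha}\Big(\sum_jQ(j)^\alpha-\sum_iP(i)^\alpha\Big).
\end{equation}
By \eqref{eq:hyp}, $G$ is negative on $[0,1)$ and positive on $(1,\infty)$, and $G'(1)=(H_1(P)-H_1(Q))/q>0$. Choose $\delta\in(0,1)$ with $G'>0$ on $[1-\delta,1+\delta]$. For large $N$, the function $G_N$ is then negative on $[0,1-\delta]$, strictly increasing on $[1-\delta,1+\delta]$, and positive on $[1+\delta,A]$. Let $\alpha_N$ be its zero in the middle interval.
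\end{proof}

\begin{proposition}\label{prop:key}
Assume \eqref{eq:hyp}. There is an $N\ge1$ such that, for all $n\ge1$ and all $s>0$,
\begin{equation}\label{eq:key}
\sum_J\varphi_N\big(s\,Q^{\otimes n}(J)\big)\le\sum_I\varphi_N\big(s\,P^{\otimes n}(I)\big).
\end{equation}
\end{proposition}

\begin{proof}
Keep the notation of Lemma~\ref{lem:crossing}, and fix an $N$ for which its conclusion holds. With $s=e^u/q$, the case $n=1$ asserts that
\begin{equation}
D(u)=e^{-u}\Big(\sum_i\varphi_N(e^{u-x_i})-\sum_j\varphi_N(e^{u-y_j})\Big)
\end{equation}
is non-negative for all real $u$. For $u\le0$ all arguments of $\varphi_N$ are at most $1$, so $D(u)=1/q-1/q=0$. For large $u$ the bracket is a polynomial in $u$, so $D(u)\to0$ as $u\to\infty$. For $u>0$, equation \eqref{eq:derivative} gives
\begin{equation}
D'(u)=\frac{e^{-u}}{N!}\Big(\sum_j(u-y_j)_+^N-\sum_i(u-x_i)_+^N\Big)=\frac{e^{-u}u^N}{N!}\,G_N(N/u).
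\end{equation}
By the lemma, $D$ increases on $[0,N/\alpha_N]$ and decreases afterwards. It starts at $0$ and tends to $0$, so $D\ge0$.

Now suppose that \eqref{eq:key} holds for $n$ and all $s$. Apply the case $n=1$ for each fixed $J$, and then the induction hypothesis for each fixed $i$:
\[
\sum_{J,j}\varphi_N\big(s\,Q^{\otimes n}(J)Q(j)\big)
\le\sum_{J,i}\varphi_N\big(s\,Q^{\otimes n}(J)P(i)\big)
\le\sum_{I,i}\varphi_N\big(s\,P^{\otimes n}(I)P(i)\big).
\]
This is \eqref{eq:key} for $n+1$.
\end{proof}

\begin{remark}
The following interpretation motivates $\varphi_N$ but is not used below. Let $X=-\log P(i)$ with $i$ drawn from $P$, define $Y$ likewise from $Q$, and let $Z$ be an independent sum of $N+1$ independent standard exponential variables. Then $\varphi_N(s)/s=\Pr(Z>\log s)$, so the case $n=1$ of \eqref{eq:key} says that $X+Z$ stochastically dominates $Y+Z$. The same statement with just one exponential variable is equivalent to $P\preceq Q$; compare the perfected log-likelihood ratio of \cite{MPST21}.
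\end{remark}

\section{Conditions for majorization and the exchange rate}

We first turn \eqref{eq:key} into majorization. This is cheap because $\varphi_N(s)$ grows only like a power of $\log s$.

\begin{proposition}\label{prop:sufficient}
Assume \eqref{eq:hyp}. There are non-negative integers $m_n=O(\log n)$ such that
\begin{equation}
P^{\otimes(n+m_n)}\preceq Q^{\otimes n}\qquad\text{for all }n\ge1.
\end{equation}
\end{proposition}

\begin{proof}
Take $N$ from Proposition~\ref{prop:key}, and let $c$ be the smallest non-zero value of $Q$. The number $K_n=\varphi_N(c^{-n})\ge1$ is a polynomial in $n$, and $H_\infty(P)>0$ by \eqref{eq:hyp}. Hence
\begin{equation}
m_n=\big\lceil(\log K_n)/H_\infty(P)\big\rceil=O(\log n).
\end{equation}
By this choice, every value of $W=P^{\otimes m_n}$ is at most $1/K_n$. For $0\le v\le1$ and $t\ge c^n$, the monotonicity of $\varphi_N$ and \eqref{eq:sandwich} therefore give
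\begin{equation}\label{eq:absorb}
t\,\varphi_N(v/t)\le\min(v,K_nt)=\sum_lW(l)\min(v,K_nt)\le\sum_l\min\big(vW(l),t\big).
\end{equation}

Put $S=P^{\otimes n}\otimes W$ and $T=Q^{\otimes n}$. We must show that $\sum_{i>k}T^\downarrow(i)\le\sum_{i>k}S^\downarrow(i)$ for every $k\ge1$. This is clear if $T^\downarrow(k)=0$. Otherwise $t=T^\downarrow(k)$ is at least $c^n$, and \eqref{eq:sandwich}, \eqref{eq:key} and \eqref{eq:absorb} give in turn
\begin{align*}
kt+\sum_{i>k}T^\downarrow(i)=\sum_J\min\big(T(J),t\big)
&\le t\sum_J\varphi_N\big(T(J)/t\big)\\
&\le t\sum_I\varphi_N\big(P^{\otimes n}(I)/t\big)\\
&\le\sum_{i\ge1}\min\big(S^\downarrow(i),t\big)\le kt+\sum_{i>k}S^\downarrow(i).\qedhere
\end{align*}
\end{proof}

The matching necessary condition is the standard Schur concavity of the R\'enyi entropies.

\begin{proposition}\label{prop:necessary}
If $P\preceq Q$, then $H_\alpha(P)\ge H_\alpha(Q)$ for all $\alpha\in[0,\infty]$.
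\end{proposition}

\begin{proof}
Let $d$ be at least the size of both supports. The Hardy--Littlewood--P\'olya inequality \cite[Theorem 108]{HLP} states that $P\preceq Q$ implies $\sum_{i\le d}f(P^\downarrow(i))\le\sum_{i\le d}f(Q^\downarrow(i))$ for every continuous convex $f$ on $[0,1]$. Take $f(v)=v^\alpha$ for $1<\alpha<\infty$ and $f(v)=-v^\alpha$ for $0<\alpha<1$. The orders $0$, $1$ and $\infty$ follow by continuity.
\end{proof}

\begin{definition}
A number $r\ge0$ is \emph{achievable} for $(P,Q)$ if $P^{\otimes n}\preceq Q^{\otimes\lfloor nr\rfloor}$ for all sufficiently large $n$. The exchange rate $R(P,Q)$ is the supremum of the achievable numbers.
\end{definition}

Discarding copies is always allowed:
\begin{equation}\label{eq:discard}
P^{\otimes n}\preceq P^{\otimes n'}\qquad\text{whenever }n\ge n'\ge0.
\end{equation}
Indeed, any $k$ strings of length $n$ have at most $k$ distinct prefixes of length $n'$, and the total probability of the strings is at most that of these prefixes. In particular, $r=0$ is achievable.

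\begin{theorem}[Jensen \cite{Jensen}]\label{thm:main}
If $P$ and $Q$ are finitely supported probability distributions and $Q$ is non-trivial, then
\begin{equation}
R(P,Q)=\min_{\alpha\in[0,\infty]}\frac{H_\alpha(P)}{H_\alpha(Q)}.
\end{equation}
\end{theorem}

\begin{proof}
The ratio is continuous on the compact interval $[0,\infty]$, so it has a minimum $\rho\ge0$. If $r$ is achievable, Proposition~\ref{prop:necessary} gives $nH_\alpha(P)\ge\lfloor nr\rfloor H_\alpha(Q)$ for all $\alpha$ and all large $n$. Hence $r\le\rho$.

It remains to show that every $r$ with $0<r<\rho$ is achievable. Choose positive integers $a,b$ with $r<b/a<\rho$. The pair $(P^{\otimes a},Q^{\otimes b})$ satisfies \eqref{eq:hyp}, so Proposition~\ref{prop:sufficient} provides $m_\ell=O(\log\ell)$ with $P^{\otimes a(\ell+m_\ell)}\preceq Q^{\otimes b\ell}$ for all $\ell\ge1$. Take $\ell=\lceil nr/b\rceil$. Then $b\ell\ge\lfloor nr\rfloor$, while $a(\ell+m_\ell)=(ar/b)\,n+O(\log n)\le n$ for large $n$. For such $n$, \eqref{eq:discard} gives
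\[
P^{\otimes n}\preceq P^{\otimes a(\ell+m_\ell)}\preceq Q^{\otimes b\ell}\preceq Q^{\otimes\lfloor nr\rfloor}.\qedhere
\]
\end{proof}

\begin{remark}
The proof also recovers \cite[Proposition 3.7]{Jensen}. If $Q$ is non-trivial and \eqref{eq:hyp} holds, then $\rho>1$, so $r=1$ is achievable. That is, $P^{\otimes n}\preceq Q^{\otimes n}$ for all sufficiently large $n$.
\end{remark}

\end{document}
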